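# Fully adjustable multi-stage robust linear optimization with inexact data via nonanticipative quantization: Approximation schemes for convex uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adjustable robust optimization; Inexact data; Scenario trees; Approximation schemes; Lot-sizing problems

**Abstract.** We study robust linear programs with fixed recourse, continuous variables and any number of stages, in which decisions depend on estimates of the data. The estimates and the true data range jointly over an arbitrary compact convex set of Euclidean radius $r$, given by a projection oracle. For each fixed $\varepsilon>0$, a randomized algorithm with polynomially many real arithmetic operations finds, with high probability, a robustly feasible policy. This policy costs no more than any policy, of any functional form, that is feasible for the $\varepsilon r$-neighbourhood of the set. Right-hand side uncertainty requires one linear program. Uncertain first-stage coefficients require a regularity condition and an additive tolerance. The degree of the polynomial depends on neither the horizon nor the dimension. The proof constructs small nonanticipative scenario models. Their worst-case size has exponent $\Theta(\varepsilon^{-2})$ for balls and $\exp(\varepsilon^{-\Theta(1)})$ for general convex sets. As an application, we obtain a $(1+\varepsilon)$-approximation for multi-period network lot-sizing when the estimation range and the error set are balls with a fixed ratio of radii.

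## 1. Introduction

In adjustable robust optimization (ARO), later decisions are functions of the information available when they are taken. Optimizing over all such functions is NP-hard, so one usually selects a class of decision rules in advance (Ben-Tal et al., 2004). The information itself is often only an estimate. De Ruiter et al. (2017) developed affine rules for this situation. Jeyakumar et al. (2021) gave an exact second-order cone reformulation for separable quadratic rules in two stages, and found that these improve on affine rules in lot-sizing experiments.

Such reformulations find the best rule in a prescribed class. They leave open how close a tractable model can come to the best of *all* rules. We show that it can come arbitrarily close, for any number of stages, when accuracy is measured by a Euclidean enlargement of the uncertainty set.

We consider the multi-stage problem with inexact data

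$$
(MP)\qquad \inf_{x,\,y(\cdot)}\ c^Tx\quad\text{s.t.}\quad \alpha_l(x)+g_l(x)^Tz+b_l^Ty(\hat z)\le0,\quad l=1,\dots,p,\quad(\hat z,z)\in\mathcal Z .
$$

Here $x\in\mathbb R^n$ is the first-stage decision, $z\in\mathbb R^{q'}$ is the true data, and $\hat z\in\mathbb R^q$ lists the estimates in order of arrival. The maps $\alpha_l,g_l$ are affine, the coefficients are rational, and $\mathcal Z$ is nonempty, compact and convex. Each component $y_i$ is an *arbitrary* real function of $\hat z_1,\dots,\hat z_{\tau_i}$, where $\tau_i\le q$ is given. Recourse costs are included through an epigraph variable. We speak of *right-hand side uncertainty* when the $g_l$ do not depend on $x$.

Write $X(\mathcal Z)$ for the set of feasible first-stage decisions and $\operatorname{val}(\mathcal Z)$ for the optimal value. The model of Jeyakumar et al. (2021) has all $\tau_i=q=q'$ and the uncertainty set

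$$
\mathcal Z(\gamma_1,\gamma_2)=\{(\hat z,z):\|\hat z-u\|\le\gamma_1,\ \|z-\hat z\|\le\gamma_2\},\qquad\gamma_1,\gamma_2>0. \tag{1}
$$

Known guarantees against the fully adjustable optimum mainly concern covering problems with exact data. With $m$ uncertain demands in a ball, piecewise affine policies achieve a factor $O(m^{1/4})$ in two stages (Ben-Tal et al., 2020) and in many stages (Thomä et al., 2022). El Housni et al. (2021) obtain polylogarithmic factors in two stages for nonnegative recourse matrices and packing uncertainty sets. Dual dynamic programming reaches any accuracy under stagewise independence, but its general complexity bounds are exponential in the state dimension (Georghiou et al., 2019; Zhang and Sun, 2020).

For two stages and a ball, small scenario sets follow from classical covering estimates (Pajor and Tomczak-Jaegermann, 1986; Zhang, 2002). Barman (2018) used related sparsification for bilinear programs. With many stages, a scenario must be selected before the data are complete, and covering each stage separately gives a tree exponential in the horizon. Sequential covers in learning theory (Rakhlin et al., 2015) address a related difficulty. Here the selected path must also remain close to a prescribed convex set.

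Our contributions are the following.

(i) Let $\mathcal Z$ lie in a ball of radius $r$ and have a projection oracle. Under right-hand side uncertainty we construct a linear program $(LP)$ such that, with high probability,
$$\operatorname{val}(\mathcal Z)\le\operatorname{val}(LP)\le\operatorname{val}(\mathcal Z+2\varepsilon r\mathbb B),$$
where $\mathbb B$ is the unit ball. Its solutions give policies that satisfy every constraint on all of $\mathcal Z$. Its size is a fixed polynomial in the dimensions times $(p/\varepsilon)^{C(\varepsilon)}$, with $C(\varepsilon)=\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$. For the set (1), only $\gamma_2$ needs to be enlarged and $C(\varepsilon)=O(\varepsilon^{-2})$. We assume no sign conditions, stagewise independence or relatively complete recourse. Uncertain first-stage coefficients are treated under a regularity condition, up to an additive tolerance.

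(ii) For our scenario models, the exponent $\varepsilon^{-2}$ is optimal for balls, and general convex sets require an exponent $2^{\Omega(\varepsilon^{-1/2})}$.

(iii) If $\mathcal Z$ also contains a ball of radius proportional to $r$, the enlargement can be replaced by a dilation by $1+\varepsilon$. Such a guarantee is NP-hard to achieve for exact data and for boxes. For lot-sizing, it yields a cost within a factor $1+\varepsilon$ of the optimum for the original set.

Section 2 develops nonanticipative quantization. Section 3 applies it to $(MP)$. Section 4 treats lot-sizing, and Section 5 concludes.

## 2. Nonanticipative quantization

Let $\mathbb B$ be the closed Euclidean unit ball in $\mathbb R^d$, and put $\xi_{\le j}=(\xi_1,\dots,\xi_j)$. A map $Q$ is *nonanticipative* if $Q(\xi)_{\le j}$ depends only on $\xi_{\le j}$, for every $j$. For functions on an interval $I$, the symbols $\langle\cdot,\cdot\rangle_I$ and $\|\cdot\|_I$ refer to $L^2(I)$.

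Our upper bounds count real arithmetic operations, comparisons, evaluations of $\exp$, $\log$ and square roots, standard normal samples, and oracle calls. A *projection oracle* for a compact convex set $K$ takes $j$ and $v\in\mathbb R^j$ and returns a minimizer of $\|\xi_{\le j}-v\|$ over $\xi\in K$.

**Definition 2.1.** Let $K\subseteq\mathbb B$ and $a_1,\dots,a_p\in\mathbb B$. An *$\varepsilon$-scenario model* consists of a finite set $\mathcal S\subseteq K+\varepsilon\mathbb B$ and nonanticipative maps $Q_1,\dots,Q_N:K\to\mathcal S$ such that

$$
a_l^T\Big(\xi-\frac1N\sum_{i=1}^NQ_i(\xi)\Big)\le\varepsilon\qquad\text{for all }\xi\in K,\ l=1,\dots,p. \tag{2}
$$

Every nonempty compact convex set $K'$ has a nonanticipative *repair map* $\mathbb R^d\to K'$ that fixes $K'$. Given $v\notin K'$, find the first $j$ for which $v_{\le j}$ does not extend to a point of $K'$. Return an extension of $v_{\le j-1}$ in $K'$ that depends only on this prefix. For $K'=K+\gamma\mathbb B$, this takes $O(d)$ calls to the oracle for $K$.

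We first quantize the ball. The construction uses exponential weights (Cesa-Bianchi and Lugosi, 2006), a choice of output inspired by defensive forecasting (Vovk et al., 2005), and one-bit random projections (Kremer et al., 1999). The main difficulty is to encode the times at which the weights are updated, at a cost independent of $d$. Two lemmas describe what happens between updates and at an update.

**Lemma 2.1. (One-block inequality)** *Let $0<\kappa\le1/2$, let $f,h_1,\dots,h_p$ be step functions on $I=(t_0,t_1]$, and let $(\rho_0,\dots,\rho_p)$ be a probability vector. Define*

$$
E_l(t)=\int_{t_0}^th_l^2,\quad\phi_l=e^{-2\kappa E_l},\quad v=\frac{\sum_{l\ge1}\rho_l\phi_lh_l}{\rho_0+\kappa},\quad\chi=\sum_{l\ge1}\rho_l\frac{1-\phi_l}{2\kappa}, \tag{3}
$$

*and put $h_0=-v$ and $D(t)=\int_{t_0}^t(f-v)^2$. Suppose that*

$$
\chi(t_1)\le2\kappa,\qquad\|v\|_I^2\le2\kappa,\qquad\int_Ie^{D/\kappa}\,d\chi\le1500\kappa. \tag{4}
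$$

*Then*

$$
\sum_{l=0}^p\rho_l\,e^{\langle h_l,f-v\rangle_I-2\kappa\|h_l\|_I^2}\le\exp\big(240\kappa(\|f\|_I^2+\|v\|_I^2)-\kappa\chi(t_1)\big). \tag{5}
$$

**Proof.** Write $\bar D=D(t_1)$, $\bar\chi=\chi(t_1)$, $s=\langle v,f-v\rangle_I$ and $\zeta_l(t)=\int_{t_0}^th_l(f-v)$. All sums below are over $l\ge1$. We have $\zeta_l^2\le E_lD$ and $d\chi=\sum\rho_l\phi_lh_l^2\,dt$. Integrating the derivative of $\sum\rho_l\phi_l(e^{\zeta_l}-1)$ gives

$$
\sum\rho_l\phi_l(t_1)e^{\zeta_l(t_1)}=1-\rho_0-2\kappa\bar\chi+(\rho_0+\kappa)s+R_1+R_2,
$$

where

$$
R_1=\sum\rho_l\int_I\phi_l(e^{\zeta_l}-1)h_l(f-v),\qquad R_2=2\kappa\sum\rho_l\int_I\phi_lh_l^2(1-e^{\zeta_l}).
$$

Since $|e^\zeta-1|\le|\zeta|e^{|\zeta|}$ and $2|\zeta_l|\le\kappa E_l+D/\kappa$,

$$
\phi_l^2(e^{\zeta_l}-1)^2\le\bar D\cdot\phi_le^{D/\kappa}\cdot E_le^{-\kappa E_l}.
$$

The inequality $\kappa E_l\le\sinh(\kappa E_l)$ gives $\sum\rho_lE_le^{-\kappa E_l}\le\chi\le\bar\chi$. By Cauchy–Schwarz in $(l,t)$ and (4),

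$$
R_1\le\bar D^{1/2}\Big(\int_Ie^{D/\kappa}d\chi\Big)^{1/2}(\bar\chi\bar D)^{1/2}\le55\kappa\bar D.
$$

Next, $1-e^{\zeta_l}\le|\zeta_l|\le\kappa E_l+\bar D/(4\kappa)$. Integration by parts gives $\int_0^Ete^{-2\kappa t}dt\le(2\kappa)^{-1}\int_0^Ee^{-2\kappa t}dt$. Hence

$$
R_2\le\kappa\bar\chi+\bar\chi\bar D/2\le\kappa\bar\chi+\kappa\bar D.
$$

For the term $l=0$ of (5), use $e^t\le t+e^{t^2}$ and $s^2\le2\kappa\bar D$. This term is at most

$$
\rho_0e^{-s}\le\rho_0-\rho_0s+e^{2\kappa\bar D}-1.
$$

As $s\le\|f\|_I^2/4$, the left side of (5) is at most

$$
e^{2\kappa\bar D}+56\kappa\bar D+\tfrac\kappa4\|f\|_I^2-\kappa\bar\chi\le A-\kappa\bar\chi,\qquad A=\exp\big(58\kappa\bar D+\tfrac\kappa4\|f\|_I^2\big).
$$

For $A\ge1$ and $0\le t\le1/2$ we have $A-t\le A^2(1-t)\le A^2e^{-t}$. Take $t=\kappa\bar\chi$ and use $\bar D\le2\|f\|_I^2+2\|v\|_I^2$. □

**Lemma 2.2. (One-bit estimates)** *Let $H$ be a finite-dimensional subspace of $L^2(I)$, let $m\ge1$ be an integer, and let $f\in H$ satisfy $\|f\|^2\le m\kappa$. For independent standard normal vectors $(G_i,G_i')\in H\times\mathbb R$, put*

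$$
\sigma_i=\operatorname{sign}\Big(\langle G_i,f\rangle+G_i'\sqrt{m\kappa-\|f\|^2}\Big),\qquad\tilde f=\sqrt{\frac{\pi\kappa}{2m}}\sum_{i=1}^m\sigma_iG_i.
$$

*Then $\mathbb E\,e^{\langle h,\tilde f-f\rangle}\le e^{\kappa\|h\|^2}$ for every $h\in L^2(I)$.*

**Proof.** By projection we may assume $h\in H$. Let $\nu$ be the unit vector $(f,\sqrt{m\kappa-\|f\|^2})/\sqrt{m\kappa}$. Then $\sigma_i(G_i,G_i')$ is the sum of $|\Gamma|\nu$, with $\Gamma$ standard normal, and an independent standard normal vector in $\nu^\perp$. Since $\mathbb E|\Gamma|=\sqrt{2/\pi}$, we get $\mathbb E\tilde f=f$.

Gaussian concentration for the 1-Lipschitz function $|\cdot|$ gives $\mathbb Ee^{t(|\Gamma|-\mathbb E|\Gamma|)}\le e^{t^2/2}$ for all real $t$. By independence, $\mathbb Ee^{\langle h,\tilde f-f\rangle}\le e^{\pi\kappa\|h\|^2/4}$. □

**Theorem 2.1. (Nonanticipative quantization of the ball)** *There is an absolute constant $C_0$ with the following property. Given $a_1,\dots,a_p\in\mathbb B$ and $\varepsilon,\delta\in(0,1/2]$, one can construct a random set $\mathcal S\subseteq\mathbb B$ with $|\mathcal S|\le(p/\delta)^{C_0/\varepsilon^2}$ and a random nonanticipative map $Q:\mathbb B\to\mathcal S$ such that*

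$$
\mathbb P\big(\max_la_l^T(\xi-Q(\xi))\le\varepsilon\big)\ge1-\delta\qquad\text{for each }\xi\in\mathbb B.
$$

*Listing $\mathcal S$ and evaluating $Q$ take time polynomial in $d$ and $(p/\delta)^{1/\varepsilon^2}$.*

**Proof.** Adding one vector if necessary, assume that $a_p=0$. Set

$$
\kappa=\frac\varepsilon{5000},\quad\lambda=\log\frac{2(p+1)}\delta,\quad\eta=\frac\lambda\kappa,\quad L=\Big\lceil\frac{1300\eta}\kappa\Big\rceil,\quad M=\Big\lceil\frac{\eta\,16^{\eta/\kappa}}{\kappa^3}\Big\rceil.
$$

On $(j-1,j]$ let $f=\sqrt\eta\,\xi_j$ and $h_l=\sqrt\eta\,(a_l)_j$. These functions have squared norm at most $\eta$ on $(0,d]$. Call the multiples of $1/M$ *mesh points*.

*Step 1: Construction.* Start with weights $w_0=\dots=w_p=1$ and process $(0,d]$ in consecutive blocks. Suppose a block starts at the mesh point $t_0$. Let $\rho_l=w_l/\sum_iw_i$, and define $v$ and $\chi$ for $t\ge t_0$ by (3).

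Let $t^*$ be the first mesh point $t>t_0$ with $\chi(t)\ge\kappa$ or $\int_{t_0}^tv^2\ge\kappa$. If there is none, let $t^*=d$. For $k\ge0$, let $T_k$ consist of $t^*$ and the mesh points $t\in(t_0,t^*)$ with

$$
\lfloor16^k\chi(t)/\kappa\rfloor>\lfloor16^k\chi(t-1/M)/\kappa\rfloor.
$$

Then $|T_k|\le16^k$ and $T_0=\{t^*\}$. These sets are determined by $t_0$ and the weights.

Put $k(t)=\lfloor\kappa^{-1}\int_{t_0}^tf^2\rfloor$. The block ends at the first mesh point $t_1>t_0$ with $t_1\in T_{k(t_1)}$. The output on $I=(t_0,t_1]$ is $v$.

At time $t_1$, form $\tilde f$ by Lemma 2.2, using fresh normal vectors and $m=k(t_1)+1$. Here $H$ has the orthonormal basis of normalized indicators of the nonempty sets $I\cap(j-1,j]$. With $h_0=-v$, update

$$
w_l\leftarrow w_l\exp\big(\langle h_l,\tilde f-v\rangle_I-3\kappa\|h_l\|_I^2\big),\qquad l=0,\dots,p.
$$

Stop when $t_1=d$ or when the sum of the numbers $m$ so far exceeds $L$. Set $v=0$ on any remaining interval. For every $t$, the output on $(0,t]$ depends only on $f$ on $(0,t]$.

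*Step 2: Counting outputs.* Each $m$ is at most $\eta/\kappa+1\le L$, so their sum is at most $2L$. Sample $2L$ standard normal vectors in $\mathbb R^{d+1}$ in advance and use them in order, dropping unneeded coordinates.

Describe a block by $m$ in unary, the position of $t_1$ in $T_{m-1}$, and the $m$ signs. This takes at most $6m$ bits. Given the samples, these descriptions determine all weights and the whole output. Thus at most $2^{12L+1}$ outputs occur, and decoding all strings of length at most $12L$ produces a list that contains them.

Both $2^L$ and $M$ are $(p/\delta)^{O(\varepsilon^{-2})}$. On a mesh cell, every integral needed is a sum of $O(p^2)$ elementary exponential integrals. This gives the size and time bounds.

*Step 3: Every block satisfies (4).* We have $\chi'\le\eta$ and $v^2\le\eta/\kappa^2$. On one cell, $\int v^2$ therefore grows by at most $\kappa$, and $\chi$ grows by at most $\kappa16^{-\eta/\kappa}$. Since $t_1\le t^*$, the first two conditions follow.

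The cells of the block whose right endpoint $t$ has $k(t)=k$ are consecutive. The integer $\lfloor16^k\chi/\kappa\rfloor$ does not change across them, except possibly on the last cell of the block. So $\chi$ grows by at most $2\kappa16^{-k}$ on their union. There $D\le2(k+1)\kappa+4\kappa$, and hence

$$
\int_Ie^{D/\kappa}d\chi\le2\kappa\sum_{k\ge0}16^{-k}e^{2k+6}<1500\kappa.
$$

*Step 4: Accuracy.* Fix $\xi$. Let $I_i$ be the $i$th block, $\tilde f_i$ its estimate, and $\chi_i$ its final value of $\chi$. After $j$ blocks, put

$$
U_j=\Big(\sum_{l=0}^pw_l\Big)\exp\sum_{i\le j}\big(\kappa\chi_i-240\kappa(\|f\|_{I_i}^2+\|v\|_{I_i}^2)\big),
$$

$$
V_j=\sum_{l=0}^p\exp\sum_{i\le j}\big(\langle h_l,f-\tilde f_i\rangle_{I_i}-\kappa\|h_l\|_{I_i}^2\big).
$$

A block, its number $m$ and its output are determined before its normal vectors are used. By Lemmas 2.1 and 2.2, both sequences are nonnegative supermartingales starting at $p+1$. The number of blocks is bounded. By Markov's inequality, with probability at least $1-\delta$ both final values are at most $e^\lambda$.

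Work on this event. Let $\chi_{\rm tot}=\sum_i\chi_i$, and take norms and inner products over the union of the blocks. Multiplying the $l$th terms of the two final values gives

$$
\langle h_l,f-v\rangle+\kappa\chi_{\rm tot}\le2\kappa\eta+4\kappa\|h_l\|^2+240\kappa(\eta+\|v\|^2),\qquad l=0,\dots,p. \tag{6}
$$

For $l=0$ and $s=\|v\|/\sqrt\eta$, this yields $s^2-s\le242\kappa+244\kappa s^2$. Thus $s\le(1-486\kappa)^{-1}\le1+1000\kappa\le2$. For $l\ge1$, (6) now gives

$$
\langle h_l,f-v\rangle+\kappa\chi_{\rm tot}\le1206\kappa\eta. \tag{7}
$$

Since $h_p=0$, we obtain $\chi_{\rm tot}\le1206\eta$.

As $T_0=\{t^*\}$, every block except possibly the last has $\|f\|_{I_i}^2\ge\kappa$, $\chi_i\ge\kappa$ or $\|v\|_{I_i}^2\ge\kappa$. So there are at most $1211\eta/\kappa+1$ blocks. The sum of the numbers $m$ is then at most $1212\eta/\kappa+1<L$, so the blocks cover $(0,d]$.

Define

$$
Q'(\xi)_j=\frac1{(1+1000\kappa)\sqrt\eta}\int_{j-1}^jv.
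$$

On our event, $\|Q'(\xi)\|\le1$, and (7) gives $a_l^T(\xi-Q'(\xi))\le2206\kappa\le\varepsilon$. Let $Q$ be $Q'$ followed by the repair map of $\mathbb B$. □

For a general convex set, we must also control the distance from the output to the set. We do so by iteration: the hyperplanes that separate the possible outputs of one round from the set become test vectors for the next. The convergence argument is that of Blackwell (1956). The final sampling step follows Newman (1991).

**Theorem 2.2. (Scenario models for convex sets)** *Let $K\subseteq\mathbb B$ be nonempty, compact and convex, with a projection oracle. Let $a_1,\dots,a_p\in\mathbb B$ and $\varepsilon,\beta\in(0,1/2]$. A randomized algorithm constructs, with probability at least $1-\beta$, an $\varepsilon$-scenario model with*

$$
N,\ |\mathcal S|\ \le\ d\log(2d/\beta)\,(p/\varepsilon)^{C(\varepsilon)},\qquad C(\varepsilon)=\exp\big(O(\varepsilon^{-2}\log(1/\varepsilon))\big). \tag{8}
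$$

*Constructing the model and evaluating its maps take time polynomial in this bound. If $K=\mathbb B$, one can take $\mathcal S\subseteq\mathbb B$ and $C(\varepsilon)=O(\varepsilon^{-2})$.*

**Proof.** Put $\varepsilon_0=\varepsilon/8$ and $K_0=\mathbb B\cap(K+\varepsilon_0\mathbb B)$. We first construct a random nonanticipative map $Q:\mathbb B\to K+3\varepsilon_0\mathbb B$ with few values such that

$$
\mathbb P\big(\max_la_l^T(\xi-Q(\xi))\le\varepsilon_0\big)\ge1-\varepsilon_0\qquad\text{for each }\xi\in K_0. \tag{9}
$$

For $K=\mathbb B$, Theorem 2.1 supplies such a map with values in $\mathbb B$.

In general, let $K'=K+2\varepsilon_0\mathbb B$, $J=\lceil4/\varepsilon_0^2\rceil$ and $\delta=\varepsilon_0/J$. For $\omega\in\mathbb B$, let $\Pi\omega$ be its projection on $K'$. This point lies on the segment from $\omega$ to its projection on $K$, so $\Pi\omega\in\mathbb B$. Let $\nu(\omega)$ be the unit vector along $\omega-\Pi\omega$, or $0$ if $\omega\in K'$.

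We construct $F_1,\dots,F_J$ successively by Theorem 2.1, with parameters $\varepsilon_0,\delta$ and fresh samples. Let $\bar F_j=(F_1+\dots+F_j)/j$. Let $\mathcal C_j$ be the set of averages of one point from each of the first $j$ lists, so that $\mathcal C_j$ contains the range of $\bar F_j$. The test vectors for $F_1$ are the $a_l$. Those for $F_{j+1}$ are the $a_l$ and all $-\nu(\omega)$ with $\omega\in\mathcal C_j$.

Put $p_0=p+1$ and $p_j=p+|\mathcal C_j|$. Then $p_{j+1}\le p_j(p_j/\delta)^{C_0/\varepsilon_0^2}$, so

$$
\log(p_J/\delta)\le(1+C_0/\varepsilon_0^2)^J\log((p+1)/\delta). \tag{10}
$$

Fix $\xi\in K_0$. With probability at least $1-\varepsilon_0$, all $J$ maps meet their guarantees at $\xi$. Assume that they do, and write $\omega_j=\bar F_j(\xi)$, $\nu_j=\nu(\omega_j)$ and $\Delta_j=\operatorname{dist}(\omega_j,K')$. If $\Delta_j>0$, then $\xi+\varepsilon_0\nu_j\in K'$ gives

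$$
\nu_j^TF_{j+1}(\xi)\le\nu_j^T\xi+\varepsilon_0\le\nu_j^T\Pi\omega_j.
$$

Whether or not $\Delta_j>0$, it follows that

$$
(j+1)^2\Delta_{j+1}^2\le\big\|j(\omega_j-\Pi\omega_j)+F_{j+1}(\xi)-\Pi\omega_j\big\|^2\le j^2\Delta_j^2+4.
$$

Since $\Delta_1\le2$, we obtain $\Delta_J\le2/\sqrt J\le\varepsilon_0$. Thus $\omega_J\in K+3\varepsilon_0\mathbb B$. Averaging also gives $a_l^T(\xi-\omega_J)\le\varepsilon_0$. So $\bar F_J$, followed by the repair map of $K+3\varepsilon_0\mathbb B$, satisfies (9).

It remains to treat all inputs at once. Round each coordinate of $\xi\in K$ towards zero to a multiple of $\varepsilon_0/\sqrt d$. This operation is nonanticipative, moves $\xi$ by at most $\varepsilon_0$, and has at most $(3\sqrt d/\varepsilon_0)^d$ values, all in $K_0$. Take

$$
N=\big\lceil\varepsilon_0^{-2}\big(d\log(3\sqrt d/\varepsilon_0)+\log(1/\beta)\big)\big\rceil
$$

independent copies of $Q$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$, at most $2\varepsilon_0N$ copies fail at each rounded point. A failing copy has error at most $3$.

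Let $Q_i$ be rounding followed by the $i$th copy, and let $\mathcal S$ be the union of their lists. The left side of (2) is at most $\varepsilon_0+\varepsilon_0+6\varepsilon_0=\varepsilon$. The size and time bounds follow from Theorem 2.1 and (10). □

The exponential growth in (10) cannot be avoided.

**Theorem 2.3. (Lower bounds for scenario models)**

(a) *For integers $k,b\ge1$, there are $p=k2^b$ unit vectors in $\mathbb R^{kb}$ for which every $\varepsilon$-scenario model of $\mathbb B$ with $\varepsilon\le1/(2\sqrt k)$ has $|\mathcal S|\ge(p/k)^{k/18}$.*

(b) *Let $J$ and $p\ge(16J)^4$ be powers of two. There are a polytope $K\subseteq\mathbb B$ and $p$ unit vectors, in dimension $O_J(\log p)$, for which every $\varepsilon$-scenario model with $\varepsilon\le1/(60J^2)$ has $|\mathcal S|\ge p^{2^{J-1}}$.*

**Proof.** (a) Split the $d=kb$ coordinates into $k$ groups of size $b$. Take as test vectors all normalized sign vectors supported on one group. Each $\xi\in\{\pm d^{-1/2}\}^d$ is $k^{-1/2}$ times a sum of $k$ test vectors. By (2), some $\omega\in\mathcal S$ has $\xi^T\omega\ge1-\varepsilon\sqrt k\ge1/2$. Since $\|\omega\|\le3/2$, Hoeffding's inequality shows that one $\omega$ serves at most a fraction $e^{-d/18}$ of these $\xi$. Hence $|\mathcal S|\ge e^{kb/18}$.

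(b) Let $k=16J$ and let $\Sigma_0$ have $p$ elements. Given $\Sigma_{j-1}$, identify it with $\mathbb F_0\times\mathbb F$, where $\mathbb F$ is a field of order $|\Sigma_{j-1}|/k$ and $\mathbb F_0\subseteq\mathbb F$ has $k$ elements. Let $\Sigma_j$ consist of the graphs over $\mathbb F_0$ of the affine functions on $\mathbb F$. These are $k$-element subsets of $\Sigma_{j-1}$, and two of them share at most one element. We have $|\Sigma_j|=k^2(p/k^2)^{2^j}$. So all the required fields exist, and $|\Sigma_J|\ge2p^{2^{J-1}}$.

Choose unit vectors $\psi_P$, for $P\in\Sigma_0\cup\dots\cup\Sigma_{J-1}$, whose pairwise inner products are at most $k^{-2}$ in absolute value. Random sign vectors provide these in dimension $O(k^4\log|\Sigma_J|)$.

A *chain* is a sequence $\sigma_J\ni\sigma_{J-1}\ni\dots\ni\sigma_0$ with $\sigma_j\in\Sigma_j$. With $\Lambda=\sqrt{2kJ}$, associate with it the vector

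$$
\xi(\sigma)=(\xi^J,\dots,\xi^1)\in\mathbb B,\qquad\xi^j=\Lambda^{-1}\sum_{P\in\sigma_j}\psi_P.
$$

Let $K$ be the convex hull of these vectors. The test vectors are $(0,\dots,0,\psi_P)$ for $P\in\Sigma_0$.

For each $\omega\in\mathcal S$, fix a distribution on chains under which the mean of $\xi(\sigma)$ is within $\varepsilon$ of $\omega$. Let $\mu_j^\omega$ be its marginal on $\Sigma_j$. For $P\in\Sigma_{j-1}$, put $v_j^\omega(P)=\Lambda\psi_P^T\omega^j$. This differs from $\sum_{S\ni P}\mu_j^\omega(S)$ by at most $\Delta=1/k+\Lambda\varepsilon$. For $S\in\Sigma_j$, the intersection property and the chain property give, respectively,

$$
\frac1k\sum_{P\in S}v_j^\omega(P)\le\mu_j^\omega(S)+2\Delta,\qquad\mu_j^\omega(S)\le v_{j+1}^\omega(S)+\Delta\quad\text{if }j<J. \tag{11}
$$

Now draw $\sigma_J$ uniformly, and then each $\sigma_{j-1}$ uniformly from $\sigma_j$. Draw $i$ uniformly and independently. Put $\omega=Q_i(\xi(\sigma))$ and $\theta_j=\mathbb E\,v_j^\omega(\sigma_{j-1})$. By (2), $\theta_1\ge1-\Delta$.

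By nonanticipativity, $\omega^j$ is determined by $i,\sigma_J,\dots,\sigma_j$. Hence

$$
\theta_j=\mathbb E\,\frac1k\sum_{P\in\sigma_j}v_j^\omega(P).
$$

By (11), $\theta_j\le\theta_{j+1}+3\Delta$ for $j<J$, and

$$
\theta_J\le\mathbb E\sum_{\omega'\in\mathcal S}\mu_J^{\omega'}(\sigma_J)+2\Delta=\frac{|\mathcal S|}{|\Sigma_J|}+2\Delta.
$$

Therefore $|\mathcal S|/|\Sigma_J|\ge1-3J\Delta\ge1-3/16-17J^2\varepsilon\ge1/2$. □

## 3. Conic approximations for AROs with inexact data

For a set $K$ and a margin $\gamma\ge0$, consider

$$
P(K,\gamma)\qquad\inf_{x,\,y(\cdot)}c^Tx\quad\text{s.t.}\quad\alpha_l(x)+g_l(x)^T\xi+\gamma\|g_l(x)\|+b_l^Ty(\xi)\le0,\quad l\le p,\ \xi\in K,
$$

where $y_i$ depends only on $\xi_{\le\tau_i}$. Problem $(MP)$ is $P(\mathcal Z,0)$, with $\xi=(\hat z,z)$ and each $g_l$ padded by zeros in the coordinates of $\hat z$. For the set (1), maximizing over $z$ shows that $(MP)$ is also $P(u+\gamma_1\mathbb B,\gamma_2)$, with $\xi=\hat z$.

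For a finite set $\mathcal S$, the problem $P(\mathcal S,\gamma)$ is a second-order cone program in $x$ and the vectors $y(\omega)$, $\omega\in\mathcal S$. Under right-hand side uncertainty it is a linear program. Scenario programs are a standard source of lower bounds (Hadjiyiannis et al., 2011). We obtain policies from them by taking convex combinations of scenario decisions, as in multipolar robust optimization (Ben-Ameur et al., 2018).

**Lemma 3.1. (From scenarios to policies)** *Let $(x,y)$ be feasible for $P(\mathcal S,\gamma+\Delta)$. Let $Q_1,\dots,Q_N:K\to\mathcal S$ be nonanticipative, with average $\bar Q$. Suppose that*

$$
g_l(x)^T(\xi-\bar Q(\xi))\le\Delta\|g_l(x)\|\qquad\text{for all }\xi\in K,\ l\le p.
$$

*Then $x$ and the rule $\bar y(\xi)=N^{-1}\sum_iy(Q_i(\xi))$ are feasible for $P(K,\gamma)$.*

**Proof.** By nonanticipativity, $\bar y_j$ depends only on $\xi_{\le\tau_j}$. Average the $l$th constraint over the scenarios $Q_i(\xi)$ and add the displayed inequality. □

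We use the following known result. A linear program with a rational constraint matrix and a real right-hand side can be solved in a number of arithmetic operations polynomial in the encoding length of the matrix. A Farkas certificate is obtained if it is infeasible (Tardos, 1986; Vavasis and Ye, 1996).

**Theorem 3.1. (Approximation scheme for fully adjustable problems)** *Let $\varepsilon,\beta\in(0,1/2]$, and consider $(MP)$ in either of two cases.*

- **(G)** *$\mathcal Z$ is compact and convex, has a projection oracle, and lies in a given ball of radius $r$. Put $\mathcal Z^+=\mathcal Z+2\varepsilon r\mathbb B$ and take $C(\varepsilon)$ from (8).*
- **(E)** *$\mathcal Z=\mathcal Z(\gamma_1,\gamma_2)$. Put $\mathcal Z^+=\mathcal Z(\gamma_1,\gamma_2+\varepsilon\gamma_1)$ and $C(\varepsilon)=O(\varepsilon^{-2})$.*

*Below, "polynomial" refers to the encoding length of the coefficients, $\log(1/\beta)$ and $(p/\varepsilon)^{C(\varepsilon)}$.*

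(a) *Under right-hand side uncertainty, one can construct and solve in polynomial time a linear program $(LP)$ such that, with probability at least $1-\beta$,*

$$
\operatorname{val}(\mathcal Z)\le\operatorname{val}(LP)\le\operatorname{val}(\mathcal Z^+).
$$

*On the same event, every feasible solution of $(LP)$ yields a policy of the same cost that is feasible for $\mathcal Z$.*

(b) *For general affine $g_l$, suppose that $X(\mathcal Z^+)$ lies in $R\mathbb B$ and contains a ball of radius $1/R$, for a given $R\ge1$. Let $\vartheta\in(0,1)$. With probability at least $1-\beta$, one can compute $x$ and a policy feasible for $\mathcal Z$ with*

$$
c^Tx\le\operatorname{val}(\mathcal Z^+)+\vartheta.
$$

*The time is polynomial in the quantities above and $\log(R/\vartheta)$.*

*In both parts, each decision can be computed in polynomial time from the estimates available to it.*

**Proof.** In case (G), let $K=\mathcal Z$, $\gamma=0$ and $\Delta=\varepsilon r$. In case (E), let $K=u+\gamma_1\mathbb B$, $\gamma=\gamma_2$ and $\Delta=\varepsilon\gamma_1$.

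Fix $\bar x$. Translate and scale $K$ into $\mathbb B$, and apply Theorem 2.2 to the vectors $g_l(\bar x)$, normalized when nonzero. After transforming back, we obtain a set $\mathcal S$ and maps that satisfy the inequality of Lemma 3.1 at $\bar x$. This gives the first of two properties.

1. If $\bar x$ is feasible for $P(\mathcal S,\gamma+\Delta)$, then $\bar x\in X(\mathcal Z)$, with the explicit rule $\bar y$. Since every $\tau_i\le q$, this rule uses only the estimates.
2. Every $x\in X(\mathcal Z^+)$ is feasible for $P(\mathcal S,\gamma+\Delta)$.

In case (E), the second property follows from $\mathcal S\subseteq K$. In case (G), we have $\mathcal S\subseteq\mathcal Z+\Delta\mathbb B$. So $(\hat z,z+e)\in\mathcal Z^+$ whenever $(\hat z,z)\in\mathcal S$ and $\|e\|\le\Delta$. Maximizing each constraint over $e$ gives the margin $\Delta\|g_l(x)\|$.

(a) The set $\mathcal S$ does not depend on $\bar x$. Take $(LP)=P(\mathcal S,\gamma+\Delta)$.

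(b) Run the central-cut ellipsoid method, starting from $R\mathbb B$. At each centre $\bar x$, construct $\mathcal S$ and test the constraints of $P(\mathcal S,\gamma+\Delta)$ with $x=\bar x$. They form a linear system in $y$ with a rational matrix.

If the system is feasible, record $\bar x$ with its policy and use the cut $c^Tx\le c^T\bar x$. If $c=0$, stop at this point. If the system is infeasible, Farkas multipliers $\pi_{l\omega}\ge0$ give a convex function

$$
\Psi(x)=\sum_{l,\omega}\pi_{l\omega}\big(\alpha_l(x)+g_l(x)^T\omega+(\gamma+\Delta)\|g_l(x)\|\big).
$$

It is positive at $\bar x$ and, by the second property, nonpositive on $X(\mathcal Z^+)$. A subgradient at $\bar x$ gives a cut that retains $X(\mathcal Z^+)$.

Choose $x^*\in X(\mathcal Z^+)$ within $\vartheta/2$ of optimality, and let $t=\vartheta/(4R(1+\|c\|))$. By convexity, $x^*+t(X(\mathcal Z^+)-x^*)$ lies in $X(\mathcal Z^+)$. It contains a ball of radius $t/R$, and all its points cost at most $\operatorname{val}(\mathcal Z^+)+\vartheta$.

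Each step reduces the volume of the ellipsoid by a factor $e^{-\Omega(1/n)}$. After $O(n^2\log(R/t))$ steps, some point of this set has therefore been cut off. Only an objective cut can do this, so a recorded point has the required cost. Finally, divide the failure probability $\beta$ equally among the steps. □

For a fixed centre $\xi_0\in\mathcal Z$, write $\mathcal Z^{\lambda}=\xi_0+\lambda(\mathcal Z-\xi_0)$.

**Corollary 3.1. (Conservatism $1+\varepsilon$)** *In case (G), suppose that $\xi_0+\theta r\mathbb B\subseteq\mathcal Z$ for some $\theta>0$. Then Theorem 3.1 holds with $\mathcal Z^+=\mathcal Z^{1+\varepsilon}$ and exponent $C(\varepsilon\theta/2)$. For the set (1), with $\xi_0=(u,u)$, it holds with $\mathcal Z^+=\mathcal Z^{1+\varepsilon}$ and exponent $O(\varepsilon^{-2}\max\{1,\gamma_1^2/\gamma_2^2\})$. In both cases the base $p/\varepsilon$ is taken at the rescaled accuracy.*

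**Proof.** Convexity gives $\mathcal Z+\varepsilon\theta r\mathbb B\subseteq\mathcal Z^{1+\varepsilon}$, so we use accuracy $\varepsilon\theta/2$. For (1), we use accuracy $\varepsilon\min\{1,\gamma_2/\gamma_1\}$. The second property in the preceding proof persists when $\mathcal Z^+$ is enlarged. □

**Remark 3.1.** Case (G) includes sets of the type used by de Ruiter et al. (2017),

$$
\mathcal Z=\{(\hat z,z):z\in\mathcal U,\ \hat z\in\mathcal V,\ z-\hat z\in\mathcal W\},
$$

with $\mathcal U,\mathcal V,\mathcal W$ compact and convex. Suppose that $\mathcal U$ and $\mathcal V$ lie between $u+r_0\mathbb B$ and $u+r_1\mathbb B$, and that $\mathcal W\supseteq r_0\mathbb B$. Then Corollary 3.1 applies with $\theta=r_0/(2r_1)$. For exact data, $\mathcal Z$ lies in the diagonal $\hat z=z$ and contains no ball.

The next result shows that Corollary 3.1 needs both inexactness and a bound on the ratio of Euclidean radii. It concerns the Turing model. Its exact-data part is a form of the known hardness of norm maximization (Brieden, 2002).

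By the PCP theorem, there is $c_0>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a fraction $c_0$ of the $m$ clauses (see Håstad, 2001). Gap-ETH is the hypothesis that, for some $c_0>0$, this task needs time $2^{\Omega(m)}$ (Dinur, 2016).

**Theorem 3.2. (Hardness)** *Consider computing a number in $[\operatorname{val}(\mathcal Z),\operatorname{val}((1+\varepsilon)\mathcal Z)]$ for two-stage problems with right-hand side uncertainty.*

(a) *For some fixed $\varepsilon>0$, this is NP-hard for $\mathcal Z=\{(z,z):\|z\|\le1\}$, and also for $\mathcal Z=\{(\hat z,z):\|\hat z\|_\infty\le1,\ \|z-\hat z\|_\infty\le1\}$.*

(b) *For $\mathcal Z=\mathcal Z(1,1)$, Gap-ETH excludes running time $F(\varepsilon)\,\mathrm{size}^{o(\varepsilon^{-2})}$, for every function $F$.*

**Proof.** Given a formula, let $q=3m$. Consider the fractional assignments with values in $[-1,1]$ for which the three literal values in each clause sum to at least $-1$. Let $W\subseteq[-1,1]^q$ be the set of their vectors of literal values.

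If the formula is satisfiable, $W$ contains a sign vector. In the other case, round a fractional assignment to signs. Each violated clause contains a literal whose fractional value has absolute value at most $1/3$. Put $M_i=\max_{w\in W}\|w\|_i$ and $a=c_0/7$. Then $(M_1,M_2)=(q,\sqrt q)$ in the first case, and both numbers are at most $1-a$ times these values in the second.

Let $h_W$ be the support function of $W$. By linear programming duality, $h_W(y)\le x$ is a linear system of polynomial size with additional adjustable variables. For exact data, minimize $x$ subject to $h_W(z)\le x$. The two values are $M_2$ and $(1+\varepsilon)M_2$, so $\varepsilon=a/4$ separates the cases.

For the other sets, fix $k\le q$. Let $b\le4q/k$ be the least perfect square that is at least $q/k$. Pad $W$ with zero coordinates to obtain $k$ groups of size $b$. Minimize $x$ subject to

$$
h_W(y(\hat z))\le x,\qquad\sigma^T(z-y(\hat z))_G\le(1+\varepsilon)\sqrt b
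$$

for all groups $G$ and all $\sigma\in\{\pm1\}^b$.

For boxes, take $k=q$, so that $b=1$. The rule $y=\hat z$ gives $\operatorname{val}((1+\varepsilon)\mathcal Z)\le(1+\varepsilon)M_1$. Feasibility for $\mathcal Z$ forces $\|y-\hat z\|_\infty\le\varepsilon$, so $\operatorname{val}(\mathcal Z)\ge M_1-\varepsilon q$. Again $\varepsilon=a/4$ separates the cases.

For $\mathcal Z(1,1)$, the same rule gives the upper bound $(1+\varepsilon)M_2$. Feasibility for $\mathcal Z$ forces $\|(y-\hat z)_G\|_1\le\varepsilon\sqrt b$, which gives the lower bound $M_2-2\varepsilon\sqrt{kq}$. A rational $\varepsilon$ between $a/(8\sqrt k)$ and $a/(4\sqrt k)$ separates the cases. The instance has size $2^{O(q/k)}q^{O(1)}$. For a sufficiently large constant $k$, the running time in (b) would contradict Gap-ETH. □

## 4. Adjustable robust lot-sizing problems with inexact data

Consider a network of stores over $T$ periods. Store $i$ receives initial stock $x_i\ge0$ and faces true demand $z_i^t$ in period $t$. The orders $o_i^t\ge0$ and transfers $y_{ij}^t\ge0$ depend on the demand estimates received so far. We minimize $x_0$ subject to the following constraints, for all $(\hat z,z)\in\mathcal Z$:

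$$
\begin{aligned}
(LS)\qquad&x_i+\sum_{s\le t}\Big(o_i^s(\hat z)+\sum_jy_{ji}^s(\hat z)-\sum_jy_{ij}^s(\hat z)\Big)\ge\sum_{s\le t}z_i^s\quad\text{for all }i,t,\\
&x_0\ge\sum_ic_ix_i+\sum_{i,t}c_i^to_i^t(\hat z)+\sum_{i,j,t}c_{ij}^ty_{ij}^t(\hat z).
\end{aligned}
$$

The costs are nonnegative and need not be symmetric. With one period and no orders, this is the lot-sizing problem of Jeyakumar et al. (2021), without the restriction to quadratic rules.

**Corollary 4.1. (Approximation scheme for lot-sizing)** *Suppose that $(LS)$ is feasible, that $\mathcal Z$ is as in Corollary 3.1, and that its centre $\xi_0=(\hat z_0,z_0)$ has $z_0\ge0$. Fix $\varepsilon\in(0,1/2]$ and a positive lower bound on $\theta$, or on $\gamma_2/\gamma_1$ for the set (1). In time polynomial in the input length and $\log(1/\beta)$, one can compute, with probability at least $1-\beta$, a robustly feasible policy of worst-case cost at most $(1+\varepsilon)\operatorname{val}(\mathcal Z)$. The numbers of stores and periods are part of the input.*

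**Proof.** All constraints have the form $Ax+By(\hat z)\ge Hz$ with $Hz_0\ge0$. Let $(x,y)$ be feasible for $\mathcal Z$ and let $\lambda=1+\varepsilon$. Put $x'=\lambda x$ and $y'(\hat z)=\lambda y(\hat z_0+(\hat z-\hat z_0)/\lambda)$. For $(\hat z,z)\in\mathcal Z^\lambda$,

$$
Ax'+By'(\hat z)\ge Hz+(\lambda-1)Hz_0\ge Hz.
$$

Thus $\operatorname{val}(\mathcal Z^\lambda)\le\lambda\operatorname{val}(\mathcal Z)$. Apply Corollary 3.1 with part (a) of Theorem 3.1. □

The experiments of Jeyakumar et al. (2021) use $\gamma_2/\gamma_1=1/2$. In that regime the exponent is $O(\varepsilon^{-2})$.

## 5. Conclusion and outlook

For multi-stage robust linear programs with fixed, continuous recourse, a small Euclidean enlargement of a convex uncertainty set allows polynomially many scenarios to compete with all decision rules. The exponent is independent of the horizon and the dimension. For our scenario models it is $\Theta(\varepsilon^{-2})$ on balls. On general convex sets its worst case lies between $2^{\Omega(\varepsilon^{-1/2})}$ and $\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$.

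These are complexity results. The constants are far too large for direct use, and we report no experiments. It remains open to close the gap for general convex sets, and to find a practical way of generating the scenarios. It is also open whether a single deterministic map with polynomially many values can replace the average in (2). Such a map would extend the scenario reduction to integer recourse.
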